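\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vmax}{v_{\max}}
\newcommand{\spr}{\operatorname{sp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{The Additive Error of Locally Optimal Allocations for the Nash Social Welfare with Identical Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that indivisible goods are divided among agents with identical additive valuations, and that no group of at most $k$ agents can increase the Nash social welfare by redistributing its own goods. How far from optimal can the allocation be? We answer this question up to a constant factor. For every $k\ge 2$, the additive error is $O(\min\{\vmax,\vmax^2/\mu\}/k)$, where $\vmax$ is the largest utility of a good and $\mu$ is the average valuation of an agent. A matching lower bound holds for every number of agents greater than $4k$ and every order of magnitude of $\mu/\vmax>1$. In particular, \emph{every} allocation that is locally optimal for groups of $O(1/\ve)$ agents meets the guarantee $\ve\vmax$ of the additive approximation scheme of Inoue and Kobayashi. The bounds previously available for such allocations did not improve with $k$. We also show that one round of redistributions in disjoint groups, starting from round robin and combined with simple pre- and postprocessing, attains the same error. In contrast, if we bound the number of goods that change hands instead of the number of agents, the error can remain $\Omega(\vmax)$.
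\end{abstract}

\section{Introduction}

\subsection{Nash Social Welfare and Local Optimality}

An instance of \textsc{Identical Additive NSW} consists of $n$ agents and $m$ goods, where good $j$ has the same utility $v_j>0$ for all agents. An \emph{allocation} $\pi=(\pi_1,\dots,\pi_n)$ partitions the goods among the agents, and the \emph{valuation} of agent $i$ is $v(\pi_i)=\sum_{j\in\pi_i}v_j$. We wish to maximize the \emph{Nash social welfare}
\[
f(\pi)=\Big(\prod_{i=1}^n v(\pi_i)\Big)^{1/n}.
\]
We write $\OPT$ for the maximum, and put $\vmax=\max_j v_j$ and $\mu=\frac1n\sum_j v_j$. We assume throughout that $m\ge n$, so that $0<\OPT\le\mu$.

The problem is NP-hard. Nguyen and Rothe~\cite{NR} gave a PTAS, and Inoue and Kobayashi~\cite{IK} gave an \emph{additive} PTAS, which finds an allocation with $f(\pi)\ge\OPT-\ve\vmax$ in $(nm/\ve)^{O(1/\ve)}$ time. The latter combines local and global reasoning. Its lemmas on optimal allocations use only the fact that no \emph{two} agents can improve by exchanging goods, and they locate every valuation within $\vmax$ of $\mu$. To pass from $\vmax$ to $\ve\vmax$, it then solves load balancing problems involving all the agents at once. It is natural to ask whether this second step could also be local, with two agents replaced by a few more.

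\begin{definition}
Let $k\ge2$ be an integer. An allocation $\pi$ is \emph{$k$-stable} if there is no set $S$ of at most $k$ agents who can strictly increase $\prod_{i\in S}v(\pi_i)$ by redistributing their own goods among themselves.
\end{definition}

These are exactly the allocations at which negotiation in groups of at most $k$ agents can stop. Optimal allocations are $k$-stable for all $k$. We ask how good a $k$-stable allocation must be when $n$ is much larger than $k$.

\subsection{Our Contribution: Tight Bounds for Stable Allocations}

Our main result is that the error decreases like $1/k$, whatever the numbers of agents and goods.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every instance of \textsc{Identical Additive NSW} and every $k\ge2$, every $k$-stable allocation $\pi$ satisfies
\begin{equation}\label{eq:main}
f(\pi)\ \ge\ \Big(1-\frac Ck\min\Big\{1,\frac{\vmax^2}{\mu^2}\Big\}\Big)\OPT
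\ \ge\ \OPT-\frac Ck\min\Big\{\vmax,\frac{\vmax^2}{\mu}\Big\}.
\end{equation}
\end{theorem}

Thus stability for groups of $O(1/\ve)$ agents implies the guarantees of both~\cite{NR} and~\cite{IK}. The bound has the right order in $k$ and in $\mu/\vmax$ simultaneously. Moreover, it is essential to count agents rather than goods.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following properties.
\begin{enumerate}
\item[(a)] For all integers $k\ge2$, $n>4k$ and $T\ge1$, there is an instance with $n$ agents and $T<\mu/\vmax<T+1$ that has a $k$-stable allocation $\pi$ with
\[
f(\pi)\le\OPT-\frac{\kappa}{k}\cdot\frac{\vmax^2}{\mu}.
\]
\item[(b)] For every integer $\ell\ge1$, there is an instance with an allocation $\pi$ that cannot be improved by changing the owners of at most $\ell$ goods, although $f(\pi)\le\OPT-\kappa\vmax$.
\end{enumerate}
\end{theorem}

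We do not bound the length of an arbitrary sequence of improving redistributions. However, if the starting point and the groups are chosen well, each agent needs to take part in only one group.

\begin{theorem}\label{thm:oneround}
For every $k\ge2$ and every instance with rational utilities, the algorithm \textsc{OneRound} of Section~\ref{sec:oneround} returns an allocation satisfying~\eqref{eq:main} for an absolute constant $C$. Its running time is $(mk)^{O(k)}$ times a polynomial in the input size.
\end{theorem}

Apart from simple pre- and postprocessing, \textsc{OneRound} deals the goods in round robin and optimizes disjoint groups of at most $k$ agents independently. With $k=O(1/\ve)$, it is an additive PTAS that needs no global load balancing.

The constants $C$ and $1/\kappa$ in our proofs are very large. Our results determine the rate of convergence, and do not improve the known numerical bounds for small $k$.

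\subsection{Related Work: Local Optima and Additive Errors}

A $2$-stable allocation is envy-free up to any good (EFX). For identical additive valuations, Barman, Krishnamurthy, and Vaish~\cite{BKV} proved that every EFX allocation is a $1.061$-approximation. Yang et al.~\cite{Yang} showed that envy-freeness up to one good already gives a ratio of $1-O(\vmax^2/\mu^2)$ when the goods are small. To our knowledge, these were the best bounds available for $k$-stable allocations with $k<n$. Theorem~\ref{thm:upper} reduces the error in both by a factor of order $k$.

Negotiation guided by the Nash social welfare was studied by Ramezani and Endriss~\cite{RE}, with a focus on convergence to an exact optimum. Garg et al.~\cite{GHLVV} combined local search with matchings to obtain a constant factor approximation for submodular valuations. For the max-min objective, Qin~\cite{Qin} studied the locality gap of exact repartitions of two bundles.

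Additive approximation schemes were introduced by Buchem et al.~\cite{BRVW}, whose load balancing algorithm is the subroutine used in~\cite{IK}. Jansen, Ohnesorge, and Schumacher~\cite{JOS} recently obtained efficient additive schemes for makespan minimization, machine covering, and envy minimization. These results concern particular algorithms and give no information on local optima.

Technically, the closest work is that of Chen, Tao, and Verschae~\cite{CTV} on minimizing a sum of powers of machine loads. They observed that the first-order effect of rounding can be eliminated for such objectives. They also adapted the recursive rounding of Karmarkar and Karp~\cite{KK} to achieve ratio $1+\ve$ in fully polynomial time when there are $\Omega(\ve^{-1}\log^2(1/\ve))$ machines. We use both ideas. For the sum of squares on $s$ machines, their guarantee corresponds to a total loss of $O(\mu^2\log^2 s)$, whereas Theorem~\ref{thm:upper} requires a loss of $O(\vmax^2)$. Our other tools are classical: majorization~\cite{HLP}, sparse solutions of linear systems, and Dirichlet's pigeonhole argument.

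\subsection{Technical Highlights}

After scaling so that $\vmax=1$, we replace the objective by a smooth convex cost. Let $\pi$ be a $k$-stable allocation and $\pi^*$ an optimal one, and let $p\approx k/(2n)$. We choose at most $k$ agents whose goods contain an approximate copy of a $p$-fraction of the whole instance. These agents can imitate $\pi^*$ on that copy and gain a $p$-fraction of the difference in cost between $\pi$ and $\pi^*$. If the imitation loses only $O(1)$ \emph{in total}, then stability forces this difference to be $O(n/k)$, which is Theorem~\ref{thm:upper}.

The first difficulty is that the group does not own the goods that $\pi^*$ would use. We show that it suffices to match one convex function of the goods, namely $t\mapsto\sum_j\max\{v_j-t,0\}$. An error of $\theta$ in this function costs $O(\theta)$, however many goods are replaced (Lemma~\ref{lem:transfer}).

The second difficulty is that a $p$-fraction of $\pi^*$ is a fractional allocation. We must round it with constant loss, although a bundle may contain arbitrarily many goods. If many pairs of goods have close but different utilities, then swapping them balances all valuations almost perfectly (Lemma~\ref{lem:spread}). Otherwise, the utilities are concentrated near a few points. After a modification based on the pigeonhole principle, a few linear constraints then control the convex function above (Lemma~\ref{lem:compress}), and we can make half of the allocation integral. The losses in successive rounds form a geometric series.

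The lower bound rests on a simple obstruction. Three agents have a better way to divide their goods, but it pays off only if they collect a fixed amount of tiny goods, and every agent holds at most a $1/(4k)$-fraction of that amount.

Section~\ref{sec:reduction} introduces the cost, and Section~\ref{sec:rounding} treats the rounding. We prove Theorems~\ref{thm:upper} and~\ref{thm:oneround} in Section~\ref{sec:analysis} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\section{Reduction to a Convex Cost}\label{sec:reduction}

\subsection{Preprocessing}\label{sec:pre}

We call the transfer of a good $j$ from agent $i$ to agent $l$ an \emph{equalizing move} if $v(\pi_i)-v_j>v(\pi_l)$. Such a move preserves the sum of the two valuations and brings them strictly closer. Hence it increases their product, decreases the sum of their squares, and does not increase the sum of their images under any convex function. An allocation is \emph{EFX} if it admits no equalizing move. In particular, $k$-stable allocations are EFX.

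Parts (i)--(iii) of the next lemma are essentially the exchange arguments of~\cite{AAWY,IK}.

\begin{lemma}\label{lem:efx}
Let $\pi$ be an EFX allocation and let $L$ be its smallest valuation.
\begin{enumerate}
\item[(i)] Any two valuations differ by at most $\vmax$.
\item[(ii)] A good with $v_j\ge\mu$ is the only good of its owner.
\item[(iii)] If $\vmax<\mu$, then $L\ge\mu/2$.
\item[(iv)] If some allocation gives every agent at least $\lambda>0$, then $L\ge\lambda/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate. If the owner in (ii) had another good, then $L<\mu$, and giving that good to a poorest agent would be an equalizing move.

An agent with two or more goods has valuation at most $2L$, as we see by removing its least valuable good. If $\vmax<\mu$, this applies to a richest agent, which proves (iii).

For (iv), suppose that exactly $r$ agents have a single good in $\pi$. If $r=n$, then the two allocations agree up to the order of the agents. Otherwise, at least $n-r$ agents receive none of these $r$ goods in the other allocation. The remaining goods are therefore worth at least $(n-r)\lambda$, while $\pi$ shows that they are worth at most $2(n-r)L$.
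\end{proof}

We use the preprocessing of~\cite{IK}: as long as some good is worth at least the current average valuation, delete it together with one agent. By Lemma~\ref{lem:efx}(ii), each deleted good forms a bundle by itself in every EFX allocation. Removing these bundles preserves $k$-stability and optimality. If no agent remains, there is nothing to prove. Otherwise, with primes referring to the reduced instance, every allocation $\pi$ in which the deleted goods are alone satisfies
\[
\ln\frac{\OPT}{f(\pi)}=\frac{n'}{n}\ln\frac{\OPT'}{f(\pi')},
\qquad\text{and we have}\qquad
\frac{\vmax'}{\mu'}\le\min\Big\{1,\frac{\vmax}{\mu}\Big\}.
\]
Call an instance \emph{normalized} if $\vmax=1<\mu$. Since $e^{-x}\ge1-x$, the first inequality of~\eqref{eq:main} follows once we prove
\begin{equation}\label{eq:goal}
\ln\frac{\OPT}{f(\pi)}=O\Big(\frac1{k\mu^2}\Big)
\end{equation}
for normalized instances. The second inequality of~\eqref{eq:main} holds because $\OPT\le\mu$ and $\min\{\mu,\vmax^2/\mu\}\le\vmax$.

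\subsection{The Cost Function}

For a normalized instance, let $\Omega=[\max\{\mu/4,\mu-2\},\,\mu+2]$. Define
\[
\phi(x)=\frac{\mu^2}{32}\Big(\frac x\mu-\ln x\Big)\qquad(x\in\Omega),
\]
and extend $\phi$ to $\R$ by its tangents at the ends of $\Omega$. Since $\phi'(\mu)=0$ and $0\le\phi''\le1/2$ on $\Omega$, we have
\begin{equation}\label{eq:phi}
\phi\text{ is convex},\qquad|\phi'|\le1,\qquad
\phi(x+d)\le\phi(x)+\phi'(x)d+d^2/2\quad(x,d\in\R).
\end{equation}
The \emph{cost} of an allocation is $c(\pi)=\sum_i\phi(v(\pi_i))$. If $\pi$ and $\pi'$ allocate the same goods to the same agents, and all their valuations lie in $\Omega$, then
\begin{equation}\label{eq:costlog}
c(\pi)-c(\pi')=\frac{\mu^2}{32}\sum_i\ln\frac{v(\pi'_i)}{v(\pi_i)}.
\end{equation}
By Lemma~\ref{lem:efx}(i) and (iii), all valuations of a $k$-stable allocation lie in $[\max\{\mu/2,\mu-1\},\mu+1]\subseteq\Omega$.

\begin{lemma}\label{lem:coststable}
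In a $k$-stable allocation of a normalized instance, no set $S$ of at most $k$ agents can decrease the cost by redistributing its goods.
\end{lemma}

\begin{proof}
Among the redistributions of minimum cost, choose one that minimizes the sum of the squared valuations. It is an EFX allocation of the goods of $S$ among $S$. The average valuation in $S$ is within $1$ of $\mu$, so the new valuations are within $2$ of $\mu$ by Lemma~\ref{lem:efx}(i). They are at least $\mu/4$ by Lemma~\ref{lem:efx}(iv). Thus \eqref{eq:costlog} applies, and a decrease in cost would contradict $k$-stability.
\end{proof}

\section{Rounding Fractional Allocations}\label{sec:rounding}

In this section, $\phi$ is any differentiable function satisfying~\eqref{eq:phi}. All constants are independent of $\phi$.

We identify a good with its utility. A \emph{bundle} is a finite multiset of numbers in $(0,1]$, possibly empty, and these numbers need not occur in the given instance. A \emph{stock} is a nonnegative measure on $(0,1]$ with finite support. We regard multisets as stocks with integer masses. Writing $x_+=\max\{x,0\}$, we define, for a stock $\nu$ and $t\in[0,1]$,
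\[
U_\nu(t)=\int(u-t)_+\,d\nu(u)=\int_t^1\nu((u,1])\,du,\qquad
v(\nu)=\int u\,d\nu(u),\qquad
Q(\nu)=\frac12\int u^2\,d\nu(u).
\]
We call $v(\nu)$ the \emph{value} of $\nu$. Note that $v(\nu)=U_\nu(0)$ and $Q(\nu)=\int_0^1U_\nu(t)\,dt$.

A \emph{fractional allocation} $X$ is a finite list of bundles $B$ with weights $x_B\ge0$. Its weight, stock, and cost are
\[
|X|=\sum_Bx_B,\qquad\nu_X=\sum_Bx_BB,\qquad c(X)=\sum_Bx_B\,\phi(v(B)).
\]
If all weights are integers, then $X$ is called \emph{integral}, and it is an ordinary allocation of the multiset $\nu_X$ among $|X|$ agents. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
c(X)\ge|X|\,\phi\big(v(\nu_X)/|X|\big).
\end{equation}

\begin{definition}
For stocks $\nu',\nu$ and $\theta\ge0$, we write $\nu'\preceq_\theta\nu$ if
\[
U_{\nu'}\le U_\nu+\theta\ \text{ on }[0,1],\qquad v(\nu')\ge v(\nu)-\theta,\qquad Q(\nu')\ge Q(\nu)-\theta.
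\]
For fractional allocations, we write $X'\preceq_\theta X$ if $|X'|=|X|$, $\nu_{X'}\preceq_\theta\nu_X$, and $c(X')\le c(X)+\theta$.
\end{definition}

The errors $\theta$ add up along a chain of such relations, and a relation is preserved when the same object is added to both sides. If $|U_{\nu'}-U_\nu|\le\theta$ on $[0,1]$, then $\nu'\preceq_\theta\nu$. The goal of this section is the following statement.

\begin{proposition}\label{prop:round}
There is an absolute constant $C_0$ with the following property. Let $X$ be a fractional allocation of integer weight $s\ge1$, and let $G$ be a multiset with $\nu_X\preceq_\theta G$. Then $G$ can be allocated among $s$ agents at cost at most $c(X)+5\theta+C_0$.
\end{proposition}

\subsection{Replacing the Goods}

We begin with the case where $X$ is already integral. We use the following theorem of Hardy, Littlewood, and P\'olya (see~\cite{HLP,MOA}). Suppose that $a,g\in\R^N$ have the same sum and that $\sum_j(a_j-t)_+\le\sum_j(g_j-t)_+$ for all $t\in\R$. Then $a$ is obtained from $g$ by finitely many \emph{contractions}, each of which replaces two entries $y>z$ by $y-\tau$ and $z+\tau$ for some $0\le\tau\le y-z$.

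\begin{lemma}\label{lem:transfer}
If $X$ is integral, $|X|\ge1$, and $\nu_X\preceq_\theta G$ for a multiset $G$, then $G$ can be allocated among $|X|$ agents at cost at most $c(X)+5\theta$.
\end{lemma}

\begin{proof}
List the goods of $X$ and of $G$ as vectors $a,g\in[0,1]^N$, padding with zeros, and give the zeros of $a$ to arbitrary agents. We keep the owner of each coordinate fixed and turn $a$ into a permutation of $g$.

Let $\beta\ge0$ be minimal with $U_a(\beta)\le\theta$, and put $a'_j=\min\{a_j,\beta\}$. Then $\|a-a'\|_1\le\theta$. We have $U_{a'}(t)=0$ for $t\ge\beta$ and $U_{a'}(t)=U_a(t)-\theta$ for $0\le t<\beta$, so $U_{a'}\le U_g$ on $[0,1]$. In particular, $v(g)-2\theta\le v(a')\le v(g)$.

Next choose $\alpha\in[0,1]$ such that the entries $a''_j=\max\{a'_j,\alpha\}$ sum to $v(g)$. For $t\ge\alpha$ we have $U_{a''}(t)=U_{a'}(t)$, and for $t<\alpha$ we have
\[
\sum_j(a''_j-t)_+=v(g)-Nt\le\sum_j(g_j-t)_+.
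\]
Hence $a''$ is obtained from $g$ by contractions. Since $\|a-a''\|_1\le3\theta$ and $|\phi'|\le1$, replacing $a$ by $a''$ raises the cost by at most $3\theta$. Moreover,
\begin{equation}\label{eq:Q}
Q(a'')\ge Q(a')\ge Q(a)-\theta\ge Q(g)-2\theta.
\end{equation}

We now undo the contractions in reverse order, up to a permutation of the entries. Replace the entries $(y-\tau,z+\tau)$ by $(z,y)$ with probability $\tau/(y-z)$, and by $(y,z)$ otherwise. If they have the same owner, no valuation changes. If not, two valuations change, each by a random amount with mean $0$ and variance $\tau(y-z-\tau)$. By~\eqref{eq:phi}, one of the two outcomes raises the cost by at most $\tau(y-z-\tau)$, which is exactly the increase in $Q$. By~\eqref{eq:Q}, these increases sum to at most $2\theta$.
\end{proof}

\subsection{Stocks of Large Spread}

For a positive integer $q$, divide $(0,1]$ into the \emph{cells} $((i-1)/q,\,i/q]$ for $i=1,\dots,q$. Given a stock $\nu$, choose in each cell $J$ a median $a_J\in J$ of the restriction of $\nu$ to $J$, and put $\delta(u)=|u-a_J|$ for $u\in J$. The \emph{spread} of $\nu$ is
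\begin{equation}\label{eq:spread}
\spr_q(\nu)=\int\delta\,d\nu=\sum_J\int_J\min\big\{\nu(J\cap(0,t]),\ \nu(J\cap(t,1])\big\}\,dt.
\end{equation}
The equality holds because the minimum is attained by the first term for $t<a_J$ and by the second for $t>a_J$. It shows that the spread does not depend on the choice of medians and does not decrease when mass is added.

By \emph{round robin} we mean dealing goods cyclically to the agents in nonincreasing order of utility. When a multiset $G$ is dealt to $s$ agents, any two valuations differ by at most $1$, and each agent gets at least $G(I)/s-1$ goods from every interval $I$.

\begin{lemma}\label{lem:spread}
A multiset $G$ with $\spr_q(G)\ge3s$ can be allocated among $s$ agents at cost at most $s\,\phi(v(G)/s)+2s/q^2$.
\end{lemma}

\begin{proof}
Start from round robin, and let the valuation of agent $i$ be $v(G)/s+d_i$. The numbers $d_i$ lie in $[-1,1]$ and sum to zero, so we can order the agents in such a way that every partial sum $D_i=d_1+\dots+d_i$ lies in $[-1,1]$.

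For $i=1,\dots,s-1$ in turn, we swap goods between agents $i$ and $i+1$ so as to pass a net amount close to $D_i$ from $i$ to $i+1$. Suppose that $D_i\ge0$; the other case is symmetric. Let $B$ and $B'$ be the current bundles of $i$ and $i+1$. In each cell, pair the $j$th largest good of $B$ with the $j$th smallest good of $B'$ whenever both exist and the former is larger. The difference within each pair is at most $1/q$, and these differences sum to
\[
\sum_J\int_J\min\big\{B(J\cap(t,1]),\ B'(J\cap(0,t])\big\}\,dt.
\]
For the round robin bundles, this is at least $\spr_q(G)/s-1\ge2$ by~\eqref{eq:spread}. The bundle $B'$ is still unchanged, while $B$ has undergone swaps within cells whose differences sum to at most $1$. A swap of difference $d$ changes the integrand by at most $1$ on an interval of length $d$. Thus the sum is still at least $1\ge D_i$, and we can choose pairs whose differences sum to a number in $[D_i-1/q,\,D_i]$. We swap these pairs.

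Since $d_i=D_i-D_{i-1}$ and $D_0=D_s=0$, every final valuation is within $2/q$ of $v(G)/s$. The deviations sum to zero, so the claim follows from~\eqref{eq:phi}.
\end{proof}

\subsection{Stocks of Small Spread}

We first record a fractional version of Lemma~\ref{lem:efx}(i).

\begin{lemma}\label{lem:balance}
For every fractional allocation $X$, there is one with the same weight and stock, and no larger cost, in which the values of any two bundles differ by at most $1$.
\end{lemma}

\begin{proof}
Only finitely many bundles consist of points in the support of $\nu_X$ and have value at most the largest value of a bundle in $X$. The fractional allocations on these bundles with weight $|X|$, stock $\nu_X$, and cost at most $c(X)$ form a nonempty compact set. Take one minimizing $\sum_Bx_Bv(B)^2$, and drop the bundles of weight zero. If two values differed by more than $1$, an equalizing move applied to a small weight of the two bundles would contradict minimality.
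\end{proof}

The next lemma shows that a stock of small spread can be described by few intervals, after a slight modification. The modification is needed because the distances of the goods from a median may range over arbitrarily many scales. We write $|I|$ for the length of an interval $I$, and we count single points as intervals.

\begin{lemma}\label{lem:compress}
Let $X$ have integer weight $s\ge5$, let $q=\lceil\sqrt s\,\rceil$, and suppose that $\spr_q(\nu_X)\le4s$. Then there are a fractional allocation $X'\preceq_{7/s}X$ and a partition of $(0,1]$ into $O(s^{5/6}\log s)$ intervals $I$, each satisfying $\nu_{X'}(I)\,|I|\le s^{-1/6}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:balance}, we may assume that all bundles of $X$ have values in $[L-1,L]$ for some $L$. Let $\nu=\nu_X$, and define $a_J$ and $\delta$ with respect to $\nu$. The \emph{core} of a cell $J$ is the interval $K_J=\{u\in J:\delta(u)\le s^{-2}\}$, and we put $N_J=\nu(K_J)$. Cores with $N_J=0$ stay empty, and we ignore them in formulas that divide by $N_J$.

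To \emph{level} a stock or a bundle means to move, in each core, all of its mass to the mean of that mass. Leveling preserves the mass and the value in every core. By convexity, it increases neither $U$ nor the integral of $\delta$.

\medskip\noindent\emph{Step 1: forming a reserve.}
Remove from $X$ the entire weight of each bundle $B$ with $\sum_{u\in B}\delta(u)>s^2$, and an $s^{-2}$-fraction of the weight of every other bundle. The removed part $R$ satisfies $\nu_R\ge s^{-2}\nu$. Since $\int\delta\,d\nu\le4s$, its weight $\omega$ lies in $[1/s,\,5/s]$.

Let $\rho$ be obtained by leveling $\nu_R$. It is the initial content of a stock that we call the \emph{reserve}. In $K_J$, it has mass at least $s^{-2}N_J$ at a single point $b_J$, and hence $\delta(b_J)\le4s^3/N_J$. Let $Z$ be the bundle with $\lfloor s^{-8}N_J\rfloor$ copies of $b_J$ for every $J$. Then $Z\le s^{-6}\rho$, and so $v(Z)\le s^{-6}\omega L\le5s^{-7}L$.

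\medskip\noindent\emph{Step 2: trading with the reserve.}
Each remaining bundle $B$ now trades with the reserve, and the reserve changes by the traded goods multiplied by the weight of $B$.

If $v(B)<s^2v(Z)$, then $L-1<5s^{-5}L$. Thus $L<2$ and $v(B)<10s^{-5}\le s^{-2}$. In this case $B$ gives all its goods to the reserve.

Otherwise, order the goods of $B$ arbitrarily. For $j=0,1,\dots,s^2$, let $P_j$ be the longest prefix of value at most $j\,v(Z)$. The $s^2+1$ numbers $j\,v(Z)-v(P_j)$ lie in $[0,1)$, so two of them, with indices $j<j'$, differ by at most $s^{-2}$. The bundle gives $P_{j'}\setminus P_j$ to the reserve and takes $j'-j$ copies of $Z$.

In both cases, $v(B)$ changes by at most $s^{-2}$. The bundles have total weight at most $s$, so together they take at most $s^3Z\le s^{-3}\rho$. The reserve can therefore supply these goods, and it keeps mass at least $s^{-2}N_J/2$ in $K_J$. Its value changes by at most $1/s$.

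\medskip\noindent\emph{Step 3: constructing $X'$.}
Level each remaining bundle and the reserve separately. The resulting reserve $\rho'$ is the stock of a fractional allocation $R'$ of weight $\omega$: use bundles consisting of sufficiently many copies of one good, and put the unused weight on the empty bundle. By Lemma~\ref{lem:balance}, we may assume that all values in $R'$ are within $1$ of their average. Then \eqref{eq:phi} and~\eqref{eq:jensen} give
\[
c(R')\le\omega\,\phi\big(v(\rho')/\omega\big)+\omega
\le\omega\,\phi\big(v(\nu_R)/\omega\big)+\frac1s+\omega\le c(R)+\frac6s.
\]
Let $X'$ consist of $R'$ and the remaining bundles, and put $\nu'=\nu_{X'}$. We have $|X'|=s$ and $c(X')\le c(X)+7/s$.

Trades do not affect the total stock, so $\nu'$ arises from $\nu$ by repeatedly leveling parts of it. Consequently $U_{\nu'}\le U_\nu$, $v(\nu')=v(\nu)$, and $\int\delta\,d\nu'\le4s$. As mass and value are preserved in each core,
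\[
Q(\nu)-Q(\nu')=\frac12\sum_J\Big(\int_{K_J}\delta^2\,d\nu-\int_{K_J}\delta^2\,d\nu'\Big)\le\frac12\cdot s^{-2}\cdot4s=\frac2s.
\]
This proves $X'\preceq_{7/s}X$.

We claim that
\begin{equation}\label{eq:near}
\delta(u)\le s^{11}/N_J\quad\text{for every $u\in K_J$ in the support of $\nu'$.}
\end{equation}
This is trivial if $N_J<s^8$. Otherwise, every bundle that was not emptied in Step~2 received at least $s^{-8}N_J/2$ copies of $b_J$, and the sum of $\delta$ over its other goods is at most $s^2$. The mean $u$ of its goods in $K_J$ therefore satisfies
\[
\delta(u)\le\frac{2s^{10}}{N_J}+\delta(b_J)\le\frac{s^{11}}{N_J}.
\]
The point $u$ carrying the mass of $\rho'$ in $K_J$ satisfies $\delta(u)\le4s/(s^{-2}N_J/2)=8s^3/N_J$. This proves~\eqref{eq:near}.

\medskip\noindent\emph{Step 4: constructing the partition.}
Let $\gamma=s^{-1/3}$. Cut each cell $J$ at its endpoints, at $a_J$, and at every point of $J$ whose distance from $a_J$ is
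\[
s^{-2}(1+\gamma)^j\quad\text{or}\quad(sN_J)^{-1}(1+\gamma)^j
\qquad\text{for some }j\in\{0,1,\dots,\lceil\log_{1+\gamma}s^{12}\rceil\}.
\]
The cut points and the open intervals between them divide $(0,1]$ into $O(q\gamma^{-1}\log s)=O(s^{5/6}\log s)$ intervals.

Consider an open interval $I\subseteq J$ of this partition with $\nu'(I)>0$, and let $d$ be its distance from $a_J$. If $d\ge s^{-2}$, the first progression ensures that $|I|\le\gamma d$. Otherwise $I\subseteq K_J$, and $d<s^{11}/N_J$ by~\eqref{eq:near}. If moreover $d\ge(sN_J)^{-1}$, the second progression ensures that $|I|\le\gamma d$. In the remaining case, $d=0$ and $\nu'(I)|I|\le N_J(sN_J)^{-1}=1/s$. Summing over all intervals, we obtain
\[
\sum_I\nu'(I)\,|I|\le\gamma\int\delta\,d\nu'+\frac{2q}{s}=O(s^{2/3}).
\]
Finally, split every $I$ with $\nu'(I)|I|>0$ into $\lceil s^{1/6}\nu'(I)|I|\rceil$ parts of equal length. This adds $O(s^{5/6})$ intervals, and all the resulting intervals satisfy the required inequality.
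\end{proof}

\subsection{Recursive Rounding}

We say that two stocks \emph{agree} on a partition of $(0,1]$ into intervals if they have the same mass and the same value on each interval. In that case, an interval not containing $t$ contributes equally to $U(t)$ for both stocks, because $(u-t)_+$ is an affine function of $u$ on it.

\begin{proof}[Proof of Proposition~\ref{prop:round}]
We construct an integral $X^*\preceq_{C_1}X$ for an absolute constant $C_1$. Then $\nu_{X^*}\preceq_{\theta+C_1}G$, and Lemma~\ref{lem:transfer} proves the proposition with $C_0=6C_1$.

Fix $s_0\ge5$ so that, for all $s\ge s_0$, we have $7/s\le s^{-1/6}$ and the number $d$ of intervals in Lemma~\ref{lem:compress} satisfies $2d+3\le s/2$. Let $q=\lceil\sqrt s\,\rceil$.

Suppose first that $s<s_0$ or $\spr_q(\nu_X)>4s$. Define a multiset $A$ by $A((t,1])=\lfloor\nu_X((t,1])\rfloor$ for all $t\in[0,1]$. Then $|U_A-U_{\nu_X}|\le1$. Hence $A\preceq_1\nu_X$, and $s\,\phi(v(A)/s)\le c(X)+1$ by~\eqref{eq:jensen}. If $s<s_0$, round robin allocates $A$ at cost at most $c(X)+1+s_0$. Otherwise, \eqref{eq:spread} gives $\spr_q(A)\ge\spr_q(\nu_X)-1\ge3s$, and Lemma~\ref{lem:spread} allocates $A$ at cost at most $c(X)+3$. In both cases we finish with error at most $s_0+1$.

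In the remaining case, take $X'$ and the $d$ intervals from Lemma~\ref{lem:compress}. We choose new nonnegative weights on the bundles of $X'$ so that the total weight, the cost, and $Q$ are unchanged, and the new stock agrees with $\nu_{X'}$ on the partition. These are $2d+3$ linear equations, so there is a solution $X''$ with at most $2d+3\le s/2$ positive weights. For either stock, the interval $I$ containing $t$ contributes between $0$ and $\nu_{X'}(I)|I|$ to $U(t)$. It follows that $X''\preceq_{s^{-1/6}}X'$, and hence $X''\preceq_{2s^{-1/6}}X$.

Set aside the integer parts of the weights of $X''$. The fractional parts form a fractional allocation of integer weight at most $s/2$, and we repeat the whole procedure on it unless its weight is zero. Since $s$ is at least halved each time, the errors $2s^{-1/6}$ sum to at most $2/(1-2^{-1/6})$. The error $s_0+1$ is incurred at most once.
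\end{proof}

\section{Analysis of Redistribution in Small Groups}\label{sec:analysis}

\subsection{Performance of Stable Allocations}

We now show that, in any allocation, some small group can gain its share of the total possible improvement, up to a constant.

\begin{proposition}\label{prop:group}
There are absolute constants $k_0$ and $C_2$ with the following property. Let $\phi$ satisfy~\eqref{eq:phi}, let $\pi$ and $\pi^*$ allocate a multiset $G$ of goods in $(0,1]$ among $n$ agents, and let $k_0\le k\le n$. Then some set of at most $k$ agents can redistribute its goods in $\pi$ so that the cost decreases by at least
\[
\frac{\lfloor k/2\rfloor}{n}\big(c(\pi)-c(\pi^*)\big)-C_2.
\]
\end{proposition}

\begin{proof}
Let $p=\lfloor k/2\rfloor/n$, $\nu=pG$, and $q=\lceil\sqrt k\,\rceil$. Define $a_J$ and $\delta$ with respect to $\nu$. Divide each cell $J$ into the point $a_J$ and the two sides of it.

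If $\spr_q(\nu)<3k$, we refine this partition. Scan each side from left to right, and whenever a point brings the integral of $\delta$ since the last cut above $100$, make that point an interval of its own. This happens at most $3k/100$ times and adds at most two intervals each time. Afterwards,
\begin{equation}\label{eq:thin}
\int_I\delta\,d\nu\le100\quad\text{for every interval $I$ that is not a single point.}
\end{equation}
With or without the refinement, there are $d\le3q+0.06k$ intervals. We choose $k_0$ so that $2d+3\le k/2$ whenever $k\ge k_0$.

For $x\in[0,1]^n$, let $X$ be the fractional allocation that gives weight $x_i$ to the bundle $\pi_i$. We require that
\[
|X|=pn,\qquad c(X)=p\,c(\pi),\qquad Q(\nu_X)=Q(\nu),
\]
and that $\nu_X$ agree with $\nu$ on the partition. These $2d+3$ linear equations hold at $x=(p,\dots,p)$. Take a vertex $x$ of the polytope that they define in $[0,1]^n$. It has at most $k/2$ fractional coordinates, and at most $pn\le k/2$ coordinates equal to $1$. Thus $S=\{i:x_i>0\}$ has at most $k$ elements. Let $G_S$ be the multiset of goods held by $S$ in $\pi$.

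Let $Y$ give weight $1-x_i$ to $\pi_i$ for each $i\in S$, and weight $p$ to each of the $n$ bundles of $\pi^*$. Then
\[
|Y|=|S|,\qquad\nu_Y=G_S-\nu_X+\nu,\qquad
c(Y)=\sum_{i\in S}\phi(v(\pi_i))-p\big(c(\pi)-c(\pi^*)\big).
\]
In particular, $v(\nu_Y)=v(G_S)$ and $Q(\nu_Y)=Q(G_S)$. It remains to allocate $G_S$ among $S$ at cost $c(Y)+O(1)$.

Assume that $\spr_q(\nu)\ge3k$. Since $\nu_X$ agrees with $\nu$ on the partition, each $a_J$ is also a median for $\nu_X$, and $\int\delta\,d\nu_X=\int\delta\,d\nu$. As $G_S\ge\nu_X$, we obtain $\spr_q(G_S)\ge3k\ge3|S|$. Lemma~\ref{lem:spread} and~\eqref{eq:jensen} give an allocation of cost at most $c(Y)+2$.

Assume that $\spr_q(\nu)<3k$. Let $t\in(0,1]$, and let $I$ be the interval containing it. If $I$ is a single point, then $U_\nu(t)=U_{\nu_X}(t)$. Otherwise, the contribution of $I$ to $U_{\nu_X}(t)$ is nonnegative and is at least $\int_I(u-t)\,d\nu_X=\int_I(u-t)\,d\nu$. Therefore
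\[
U_\nu(t)-U_{\nu_X}(t)\le\min\Big\{\int_I(u-t)_+\,d\nu,\ \int_I(t-u)_+\,d\nu\Big\}\le\int_I\delta\,d\nu\le100.
\]
Here the second inequality uses the first term of the minimum if $t\ge a_J$ and the second term otherwise, and the last one is~\eqref{eq:thin}. Thus $\nu_Y\preceq_{100}G_S$, and Proposition~\ref{prop:round} gives an allocation of cost at most $c(Y)+500+C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Section~\ref{sec:pre}, it suffices to prove~\eqref{eq:goal} for a normalized instance. Let $\pi^*$ be optimal. If $k\ge n$, then $\pi$ is optimal too, so assume that $k<n$.

If $k\ge k_0$, then Lemma~\ref{lem:coststable} and Proposition~\ref{prop:group} give $c(\pi)-c(\pi^*)\le C_2n/\lfloor k/2\rfloor$. If $k<k_0$, we use that all valuations of $\pi$ are within $1$ of $\mu$, which gives
\[
c(\pi)\le n\phi(\mu)+n\le c(\pi^*)+k_0n/k.
\]
In both cases $c(\pi)-c(\pi^*)=O(n/k)$. By~\eqref{eq:costlog},
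\[
\ln\frac{\OPT}{f(\pi)}=\frac{32}{n\mu^2}\big(c(\pi)-c(\pi^*)\big)=O\Big(\frac1{k\mu^2}\Big).\qedhere
\]
\end{proof}

\subsection{Performance of a Single Round}\label{sec:oneround}

After round robin, every evenly spaced set of agents holds an approximate copy of a fraction of the instance. We can therefore fix the groups in advance, as in Algorithm~\ref{alg:one}.

\begin{algorithm}[H]
\caption{\textsc{OneRound}}\label{alg:one}
\begin{algorithmic}[1]
\Require an instance of \textsc{Identical Additive NSW} and an integer $k\ge2$
\Ensure an allocation
\State Preprocess as in Section~\ref{sec:pre}, giving each deleted good to its deleted agent. Stop if no agent remains. Otherwise normalize the instance and call the remaining agents $1,\dots,n$.
\State Deal the remaining goods in round robin.
\State Group the agents by their residues modulo $r=\lceil n/k\rceil$.
\State In each group, find a redistribution whose cost is within $3/k$ of the minimum.\label{line:dp}
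\While{some valuation of agents $1,\dots,n$ is outside $\Omega$}
\State Among these agents, move a least valuable good of a richest agent to a poorest agent.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:oneround}]
Each group has at most $k$ agents. To carry out line~\ref{line:dp}, round the utilities down to multiples of $1/(mk)$, which changes the cost of any redistribution by at most $1/k$. Dynamic programming over the goods lists all attainable vectors of rounded valuations, of which there are at most $(m^2k+1)^k$. We evaluate their costs to within $1/(2k)$ and take the best.

Let $G$ be the multiset of remaining goods and $\pi^*$ an optimal allocation of it. If $n\le k$, the cost after line~\ref{line:dp} is at most $c(\pi^*)+3/k$. Otherwise, consider a group $S$ of size $s$, and let $G_S$ be its goods. For $0\le b\le n$, the number $|S\cap\{1,\dots,b\}|$ is within $1$ of $b/r$. Since this includes $b=n$, the number is also within $2$ of $bs/n$. Hence, for every $j$, the number of the first $j$ goods dealt to $S$ is within $2$ of $js/n$. This gives $|U_{G_S}-U_{(s/n)G}|\le2$.

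Apply Proposition~\ref{prop:round} to the bundles of $\pi^*$, each with weight $s/n$. It shows that $G_S$ can be allocated among $S$ at cost at most $(s/n)\,c(\pi^*)+10+C_0$. As there are $r\le2n/k$ groups, the cost after line~\ref{line:dp} is at most $c(\pi^*)+O(n/k)$ in all cases.

Consider a move in the final loop. The richest agent has valuation $L>\mu>1$, so it holds at least two goods and keeps at least $\max\{L/2,L-1\}$. This exceeds the lower end of $\Omega$, and it exceeds $\mu$ if $L$ is above $\Omega$. Since the poorest agent is below $\Omega$ or the richest is above it, the move is equalizing and does not raise the cost. The receiver ends below $\mu+1$. Thus no agent leaves $\Omega$ or jumps over it. Every move involves an agent outside $\Omega$, and such an agent only gives or only receives until it enters $\Omega$. The loop therefore stops after at most $nm$ moves. Now \eqref{eq:costlog} applies and yields~\eqref{eq:goal}.
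\end{proof}

\section{Tightness of the Bound}\label{sec:lower}

\subsection{Description of the Instance}

We need nine numbers that can be combined into a prescribed sum in only the intended ways.

\begin{lemma}\label{lem:matrix}
There are an integer $M\ge10^6$ and a $3\times3$ matrix $(a_{ij})$ with entries in $(M/4,M/2)$, where $M$ and all entries are multiples of $100$, such that a multiset of positions has entry sum $M$ if and only if it is a row or a column.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the space of rational $3\times3$ matrices with zero row and column sums. View a multiset of three positions as a matrix $E$ of multiplicities. If $E$ is orthogonal to $\mathcal L$, then $E_{ij}=\lambda+\alpha_i+\beta_j$ with $\min_i\alpha_i=\min_j\beta_j=0$. All these parameters are then nonnegative integers, and $9\lambda+3\sum_i\alpha_i+3\sum_j\beta_j=3$. Hence $E$ is a row or a column.

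Finitely many proper subspaces cannot cover $\mathcal L$. So $\mathcal L$ contains an integer matrix in which the rows and columns are the only multisets of three positions with sum zero. Add a large integer to all entries, multiply by $100$, and let $M$ be the common row sum. The entries now lie in $(M/4,M/2)$, so every multiset with sum $M$ has exactly three elements.
\end{proof}

We fix such a matrix once and for all. Given $k\ge2$, $n>4k$ and $T\ge1$, put $h=\lfloor n/(4k+1)\rfloor$ and $W=(2T+1)M$. The instance has the following goods:
\begin{itemize}
\item $h$ sets of nine \emph{grid goods}, each set having the utilities
\[
\begin{pmatrix}a_{11}+7&a_{12}+7&a_{13}-4\\a_{21}&a_{22}&a_{23}\\a_{31}&a_{32}&a_{33}\end{pmatrix};
\]
\item $n-3h$ \emph{plain goods} of utility $M$;
\item $nT$ \emph{large goods} of utility $2M$;
\item $n-h$ \emph{grains} of utility $1/k$.
\end{itemize}
A bundle is \emph{regular} if it consists of $T$ large goods, either one plain good or three grid goods whose positions form a row, and any number of grains. In the allocation $\pi$, all bundles are regular, the $h$ holders of a first row have no grain, and every other agent has one grain. Their valuations are $W+10$ and $W+1/k$, respectively. Thus $W<\mu<W+10$ and $\vmax=2M$, which gives $T<\mu/\vmax<T+1$.

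\subsection{Analysis of the Instance}

Define the \emph{penalty} of a bundle of value $W+d$ as
\[
\psi(d)=2W^2\Big(\frac dW-\ln\Big(1+\frac dW\Big)\Big),
\]
with $\psi(-W)=\infty$. A redistribution increases the logarithm of the product of the valuations by $1/(2W^2)$ times the decrease in total penalty. The function $\psi$ is convex and has its minimum $0$ at $d=0$. Since $\psi''(d)=2(1+d/W)^{-2}$ and $W\ge3\cdot10^6$, we have
\begin{equation}\label{eq:psi}
|\psi(d)-d^2|\le10^{-4}d^2\qquad\text{for }|d|\le100.
\end{equation}

We certify stability by prices. Grid goods in positions $(1,1)$ and $(1,2)$ have price $47$, and those in position $(1,3)$ have price $\psi(10)-94\in[5.99,6.01]$. All other goods have price $0$. The \emph{base} of a good is $a_{ij}$ for a grid good in position $(i,j)$, is $M$ for a plain good, and is $0$ otherwise. For a bundle $B$ of total price $y(B)$ and total base $b(B)$, let
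\[
P(B)=y(B)+400\Big(1-\frac{b(B)}M\Big).
\]
The sum of $P$ over a group of agents does not change under redistribution.

\begin{lemma}\label{lem:price}
Let $B$ be a bundle whose grains have total value $\sigma\le1$. Its penalty is at least $P(B)$ if $B$ is regular, and at least $P(B)+1$ otherwise.
\end{lemma}

\begin{proof}
A regular bundle with a first row has penalty $\psi(10+\sigma)\ge\psi(10)=P(B)$, and any other regular bundle has $P(B)=0$.

Suppose that $B$ is not regular. It contains at most $4b(B)/M$ grid goods, so
\[
P(B)\le400-212\,b(B)/M.
\]
If $b(B)\ge2M$, then $P(B)+1<0$ and we are done. Otherwise, $B$ contains at most seven grid goods. If it has $t$ large goods, then $v(B)$ is within $50$ of $2Mt+b(B)$, which is a multiple of $100$. If $2Mt+b(B)\ne W$, then $|v(B)-W|\ge50$, and the penalty exceeds $2000>P(B)+1$ by~\eqref{eq:psi}.

The remaining case is $t=T$ and $b(B)=M$. By Lemma~\ref{lem:matrix}, the grid goods of $B$ then form a column. For the first two columns, the penalty is $\psi(7+\sigma)>48=P(B)+1$. For the third, it is $\psi(-4+\sigma)\ge\psi(-3)>8>P(B)+1$.
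\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $S$ be a set of at most $k$ agents. Its grains are worth at most $1$, and its total penalty in $\pi$ is at most
\[
\sum_{i\in S}P(\pi_i)+k\,\psi(1/k)<\sum_{i\in S}P(\pi_i)+1.
\]
By Lemma~\ref{lem:price}, an improving redistribution would have only regular bundles. Up to the order of the agents, it would then differ from $\pi$ only in the distribution of the grains. Without grains, the valuations are $W+10$ and $W$, and $\pi$ uses the grains to raise all of the latter to the common level $W+1/k<W+10$. By convexity, no distribution of the grains, even a fractional one, has a smaller penalty. Hence $\pi$ is $k$-stable.

Now form $h$ disjoint groups of $4k+1$ agents, each consisting of one holder of each row and $4k-2$ holders of plain goods. Such a group owns $4k$ grains, worth $4$ in total. Rearrange its grid goods into columns, and give all its grains to the holder of the third column. Two agents then have valuation $W+7$ and the others have valuation $W$. By~\eqref{eq:psi}, the penalty of the group drops by at least $\psi(10)-2\psi(7)>1$. Since $h\ge n/(9k)$ and $f(\pi)\ge W$, we obtain
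\[
\OPT-f(\pi)\ \ge\ f(\pi)\ln\frac{\OPT}{f(\pi)}\ \ge\ W\cdot\frac{h}{2nW^2}\ \ge\ \frac1{18k\mu}\ =\ \frac{1}{72M^2}\cdot\frac{\vmax^2}{k\mu}.
\]

(b) Take the instance with $k=5$, $n=21$ and $T=1$, and split each grain into $\ell$ equal pieces, which stay with their owner and are again called grains. This does not decrease $\OPT$. As $\mu<2\vmax$, part (a) gives $\OPT-f(\pi)\ge\vmax/(720M^2)$.

After at most $\ell$ goods change owners, every agent has grains worth at most $2/5$, so Lemma~\ref{lem:price} applies to every bundle. The total penalty of $\pi$ is $\sum_iP(\pi_i)+20\,\psi(1/5)<\sum_iP(\pi_i)+1$. As in (a), an improvement would have only regular bundles, and redistributing grains does not help. Both parts therefore hold with $\kappa=1/(720M^2)$.
\end{proof}

\end{document}
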